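# Node-Private Spectral Clustering in Nearly Linear Time, down to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give nearly linear time algorithms for the binary stochastic block model (SBM) that protect all edges of a user at once, in the sense of $\nu$-Gaussian differential privacy (GDP). For every $\nu>0$ they achieve weak recovery everywhere above the Kesten–Stigum threshold. When the degree diverges they achieve the error rate $\Phi(-\nu/2)$, which we show is optimal. They achieve exact recovery down to the non-private threshold with $\nu^2=(2+o(1))\log n$, and the constant $2$ is optimal. Privacy and running time hold on every input graph. The main tool is a box-constrained *noisy inverse iteration* whose total privacy cost does not grow with $n$.

**Index Terms:** Differential Privacy, Node Privacy, Stochastic Block Model, Spectral Clustering, Kesten–Stigum Threshold.

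## I. Introduction

Spectral methods are used for community detection because they are fast. Koskela, Seif and Goldsmith [1] studied their private versions and posed a three-part challenge. They asked for private algorithms with explicit thresholds that scale to very large graphs, protect users rather than single edges, and cover weak, partial and exact recovery.

Their fastest algorithm is the noisy power method [9], which they analyze as a composition of Gaussian mechanisms. A random start has correlation $n^{-1/2}$ with the communities, so $\Theta(\log n)$ iterations are needed. At bounded degree, an iteration amplifies the signal only if it spends a constant amount of privacy. The total cost therefore diverges, even at the edge level. We remove this obstacle.

**Related Work.** Edge-private recovery in the SBM was developed in [2], [3]. Chen, Sridharan and Steurer [5] reach the Kesten–Stigum threshold under pure edge privacy for every $\epsilon>0$. Their running time is a polynomial whose degree may depend on the model and on $\epsilon$. Cohen-Addad et al. [4] obtain edge-private exact recovery in nearly linear time when the degree is $\Omega(\epsilon^{-2}\log(1/\delta)\sqrt{\log n})$.

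Under node privacy, Klopp and Zadik [6] give an exponential time estimator, and [7] gives consistent polynomial time estimators. Marchis, Klopp, Loh and Zadik [8] achieve exact recovery with $\epsilon=\Theta(\log n)$, in time that is polynomial with high probability. They also show that polynomially small failure probability requires $\rho=\Omega(\log n)$ under $\rho$-zero-concentrated privacy (zCDP).

**Contributions.** We resolve the challenge of [1] under GDP [10]. All our algorithms are node-private and take $(n+|E|)\operatorname{polylog}n$ operations in the worst case.

1. **Weak recovery** (Theorem III.2). For every fixed $\nu>0$, constant correlation with the labels is achievable throughout the Kesten–Stigum region. To our knowledge, no earlier nearly linear time algorithm achieves weak recovery at bounded degree with a bounded budget, even under edge privacy.
2. **Partial and exact recovery** (Theorem III.3). At diverging degree the error rate is at most $\Phi(-\nu/2)+o(1)$. Above the non-private threshold, exact recovery holds with $\nu^2=(2+o(1))\log n$.
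3. **Matching lower bounds** (Theorem III.1). Neither guarantee in item 2 can be improved, whatever the running time.

**Main Idea.** We replace multiplication by a graph matrix $N$ with the convex program
$$\min_{\|w\|_\infty\le L}\ \tfrac12\|(N-\chi I)w\|^2+\tfrac\mu2\|w\|^2-\langle y,w\rangle ,$$
where $\chi$ approximates the informative eigenvalue. On an SBM, the solution amplifies the signal in $y$ by $1/\mu$. On every graph, its sensitivity is only of order $1/\sqrt\mu$. Up to powers of $L$, we can thus double the signal at privacy cost $\sqrt\mu$. The box allows a small $\mu$ while the signal is weak, so the costs are summable.

Several ingredients have earlier sources. The square-root sensitivity of strongly convex programs was used for private SDPs in [3]. Our matrix is a normalized Bethe Hessian [14], whose negative eigenvalues are analyzed in [15], [16]. Our degree truncation plays the role of the flow-based extension in [17] and is computed by damped matrix scaling, as in [18].

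**Notation.** We write $\ell=\log n$, and $\Phi$ for the standard normal CDF. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $|M|_1=\sum_{u,w}|M_{uw}|$. The map $\operatorname{clip}_s$ is the projection onto $[-s,s]^n$, and $\operatorname{ex}_s(z)=\|z-\operatorname{clip}_s z\|$. The vector $z_{-v}$ omits coordinate $v$. "Whp" means with probability $1-o(1)$. Constants $c,C>0$ depend only on the fixed model parameters and may change from line to line. Running times count real arithmetic operations and draws from standard distributions.

## II. Problem Statement & Preliminaries

The labels $\sigma\in\{\pm1\}^n$ are uniformly random. Each pair is independently an edge, with probability $p$ if its labels agree and $q$ otherwise, where $p>q>0$. Put
$$d=n(p+q)/2,\qquad \lambda=n(p-q)/2 .$$
Let $A$ be the adjacency matrix and $D$ the degree matrix. The error rate up to a global flip is
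$$\operatorname{err}(\hat\sigma,\sigma)=\tfrac12\big(1-|\langle\hat\sigma,\sigma\rangle|/n\big).$$

*Weak recovery* means $\operatorname{err}\le\frac12-c$ whp. For fixed $d,\lambda$ it is impossible when $\lambda^2\le d$ [11], which is the Kesten–Stigum threshold. *Exact recovery* means $\operatorname{err}=0$ whp. For $p=\alpha\ell/n$ and $q=\beta\ell/n$ it is impossible when $\sqrt\alpha-\sqrt\beta<\sqrt2$ [12].

**Definition 1 ($\nu$-node GDP).** Write $G\sim_vG'$ if the two graphs differ only in pairs containing $v$. An algorithm $\hat\sigma$ is $\nu$-node GDP if, for all $v$, all $G\sim_vG'$ and all events $S$,
$$\Pr(\hat\sigma(G)\in S)\ \ge\ \Phi\big(\Phi^{-1}(\Pr(\hat\sigma(G')\in S))-\nu\big).$$

No degree bound is assumed. The definition implies $(\nu^2/2)$-zCDP, and $(\nu^2/2+\nu\sqrt{2\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

We use three known facts.

**Fact 1** [10]. Adding $\mathcal N(0,I)$ to a statistic of Euclidean sensitivity $\nu$ is $\nu$-GDP. Under adaptive composition the squared parameters add. Post-processing and the use of data-independent randomness preserve GDP.

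**Fact 2** [13], [19]. Fix $d,\lambda$ with $\lambda^2>d$. Whp all but two eigenvalues of the non-backtracking matrix $B$ have modulus at most $\sqrt d+o(1)$. For every graph,
$$\det(I-tB)=(1-t^2)^{|E|-n}\det H(t),\qquad H(t)=I-tA+t^2(D-I).$$

**Fact 3** (local convergence; see [11], [13]). Fix $d,\lambda$ and a radius $r$. The empirical law of labelled $r$-neighborhoods converges in probability to that of a Galton–Watson tree with a uniform root label. In this tree each vertex has $\mathrm{Poi}(\frac{d+\lambda}2)$ children with its own label and $\mathrm{Poi}(\frac{d-\lambda}2)$ with the other. Hence vertex averages of $r$-local statistics with bounded second moments converge to their means on the tree.

## III. Main Results & Discussions

We begin with the lower bounds. We then construct a stable bounded-degree version of the graph, analyze the noisy inverse iteration, and refine its output.

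### A. General Lower Bound for Node-GDP Algorithms

**Theorem III.1 (Necessary Conditions).** Let $n\ge3$ and let $\hat\sigma$ be $\nu$-node GDP. For all $p,q$:

1. $\mathbb E\operatorname{err}(\hat\sigma,\sigma)\ge\Phi(-\nu/2)-n^{-1/2}$.
2. If $\Pr(\operatorname{err}=0)\ge\frac12$, then $n\Phi(-\nu)\le1$, and so $\nu^2\ge(2-o(1))\log n$.

*Proof.* Let $\sigma^u$ be $\sigma$ with coordinate $u$ flipped. Graphs with labels $\sigma$ and $\sigma^u$ can be coupled so that $G\sim_uG'$.

For part 1, the two output laws are within total variation distance $1-2\Phi(-\nu/2)$. Put $t_u=\operatorname{clip}_1(\langle\hat\sigma_{-u},\sigma_{-u}\rangle/\sqrt n)$. Conditioning on $\sigma_{-u}$ gives
$$\mathbb E[\sigma_u\hat\sigma_ut_u]\le1-2\Phi(-\nu/2).$$
With $R=\langle\hat\sigma,\sigma\rangle/n$,
$$\frac1n\sum_u\sigma_u\hat\sigma_ut_u\ \ge\ R\operatorname{clip}_1(\sqrt nR)-n^{-1/2}\ \ge\ |R|-2n^{-1/2}.$$
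Taking expectations proves part 1.

For part 2, the function $x\mapsto\Phi(\Phi^{-1}(x)-\nu)$ is convex and increasing. The coupling and Jensen's inequality give $\Pr(\hat\sigma(G)=\pm\sigma^u)\ge\Phi(-\nu)$. These $n$ events are disjoint. ∎

### B. Stable Degree Truncation

Deleting all high-degree vertices is unstable, because one hub can push every other vertex over the cutoff. We use soft weights instead.

**Lemma III.1.** For $1\le L\le n$, one can compute weights $\omega(G)\in[0,1]^n$ in $O((n+|E|)\ell^2)$ operations such that:

- (a) $\omega_u=1$ whenever $\deg u\le L$.
- (b) A vertex of positive weight has at most $28L$ neighbors of positive weight.
- (c) If $G\sim_vG'$, then $\|(\omega-\omega')_{-v}\|_1\le C$ and $\|(\omega-\omega')_{-v}\|_\infty\le C/L$.

*Proof.* Assume $n\ge8$ and put $\zeta=1-1/\ell\ge\frac12$. Consider the system
$$x_u=(1+S_u)^{-\zeta},\qquad S_u=\frac1{4L}\sum_{w\sim u}x_w .$$
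In the variables $\log x_u\in[-\ell,0]$ this map is a $\zeta$-contraction in the maximum norm. It has a unique fixed point $x$, and $O(\ell^2)$ iterations give $\tilde x$ with $\|\tilde x-x\|_\infty\le n^{-3}$. Let $\omega_u$ be the projection of $4\tilde x_u-2$ onto $[0,1]$.

If $\deg u\le L$, then $x_u\ge4/5$, which gives (a). If $\omega_u>0$, then $x_u>0.49$ and hence $S_u<3.2$, which gives (b).

For (c), by the triangle inequality we may assume that $v$ is isolated in $G'$. Let $h(s)=s^{1-1/\zeta}-s$, whose derivative is at most $-1$. The system reads $4L\,h(x_u)=\sum_{w\sim u}x_ux_w$. So for $u\ne v$,
$$4L\big(h(x_u)-h(x'_u)\big)=A_{uv}x_ux_v+\sum_{w\sim u,\,w\ne v}(x_ux_w-x'_ux'_w).$$
Multiply by $s_u=\operatorname{sign}(x'_u-x_u)\in\{-1,0,1\}$ and sum over $u\ne v$. An edge $uw$ avoiding $v$ contributes $(s_u+s_w)(x_ux_w-x'_ux'_w)\le0$. Therefore
$$\|(x-x')_{-v}\|_1\le x_vS_v\le(1+S_v)^{1-\zeta}\le n^{1/\ell}=e .$$

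Next let $m=\max_{u\ne v}|\log(x_u/x'_u)|$, and suppose $m>0$. At a maximizing $u$, the numbers $1+S_u$ and $1+S'_u$ differ by a factor of at least $e^m$. Since $S'_u\le e^mS_u$, the larger one is $1+S_u$. Thus
$$e^m(1+S'_u)\le1+S_u\le1+e^mS'_u+\tfrac1{4L},$$
and $m\le1/(4L)$. Both bounds pass to $\omega$. ∎

Let $A_L=\operatorname{diag}(\omega)A\operatorname{diag}(\omega)$. It has at most $28L$ nonzero entries per row. If $G\sim_vG'$, an entry $(u,w)$ outside row and column $v$ changes by at most $|\omega_u-\omega'_u|+|\omega_w-\omega'_w|$. Moreover, (c) gives $\|(\omega-\omega')_{-v}\|\le C/\sqrt L$. It follows that, for all $z,z'\in[-1,1]^n$,
$$|A_L-A'_L|_1\le CL,\qquad \|(A_Lz-A'_Lz')_{-v}\|\le C\sqrt L+CL\|(z-z')_{-v}\|. \tag{1}$$

### C. Noisy Inverse Iteration

In this subsection $d$ and $\lambda$ are public constants with $\lambda^2>d$. Fix $t\in(1/\lambda,1/\sqrt d)$ and put
$$b_1=(1-t^2)(td-1),\qquad b_2=(1-t^2)(t\lambda-1),\qquad\Lambda=2+b_1 .$$
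Then $t<1$ and $b_1>b_2>0$. Define
$$W=I+D,\qquad M=H(t)+\tfrac{b_1}n\mathbf 1\mathbf 1^\top,\qquad N=W^{-1/2}MW^{-1/2},\qquad\tilde\sigma=W^{-1/2}\sigma .$$
Define $W_L,N_L,\tilde\sigma_L$ in the same way from $A_L$ and its weighted degrees.

The rows of $W^{-1}M$ have absolute sum at most $\Lambda$, and $N=W^{1/2}(W^{-1}M)W^{-1/2}$. So on every graph
$$\|N\|\le\Lambda,\qquad|(N^rz)_u|\le\Lambda^rW_{uu}^{1/2}\|z\|_\infty . \tag{2}$$
The same holds for $N_L$, where $(W_L)_{uu}\le29L$. By (1), if $G\sim_vG'$, then
$$|W_L^{-1/2}-W_L'^{-1/2}|_1\le CL,\qquad|N_L-N'_L|_1\le CL^2 . \tag{3}$$

Given a shift $\chi\in[-\Lambda,0]$ and a level $L$, set $\mu=L^{-9}$ and define
$$w_L(y)=\operatorname*{argmin}_{\|w\|_\infty\le L}F(w),\qquad F(w)=\tfrac12\|(N_L-\chi I)w\|^2+\tfrac\mu2\|w\|^2-\langle y,w\rangle,$$
$$\operatorname{Step}(y,L)=2\mu\,w_L(y)+\xi,\qquad\xi\sim\mathcal N(0,I).$$
We compute $w_L(y)$ to Euclidean accuracy $n^{-2}$ by $O(\ell/\mu)$ projected gradient steps.

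The shift is estimated from the moments
$$\tau_k(G,\sigma)=\tfrac1n\,\tilde\sigma_\ell^\top(\Lambda I-N_\ell)^k\tilde\sigma_\ell$$
of a simulated graph. Let $c_1$ be the constant of Lemma III.3 below, and set
$$\kappa=c_1/36,\qquad\theta_0=\ell^{-1/\kappa},\qquad\theta_*=(c_*\nu)^{1/(2\kappa)},\qquad k=\lceil C_*\log\ell\rceil .$$
Here $c_*$ is a sufficiently small constant and $C_*$ a sufficiently large one.

**Algorithm 1: Noisy Inverse Iteration**

1. Simulate an independent SBM $(G^\circ,\sigma^\circ)$, stopping early if it reaches $n\ell$ edges. Let $\chi$ be the projection of $\Lambda-\tau_{k+1}(G^\circ,\sigma^\circ)/\tau_k(G^\circ,\sigma^\circ)$ onto $[-\Lambda,0]$, or $0$ if the ratio is undefined.
2. Draw $y\sim\mathcal N(0,I)$. Repeat $y\leftarrow\operatorname{Step}(y,\ell)$ for $T=\lfloor\log_2(\theta_0\sqrt n/\ell)\rfloor$ steps.
3. Measure the amplitude
$$h=\frac{\|(\Lambda I-N_\ell)^k\operatorname{clip}_\ell y\|}{(\Lambda-\chi)^k\sqrt n}+\mathcal N(0,n^{-2/3}).$$
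Let $j$ be the largest integer in $[0,\ell]$ with $2^jh\le\theta_0$, or $0$ if there is none. Repeat $y\leftarrow\operatorname{Step}(y,\ell)$ for $j$ more steps.
4. Set $\theta=\theta_0$. While $\theta<\theta_*$, do $y\leftarrow\operatorname{Step}(y,\theta^{-\kappa})$ and $\theta\leftarrow2\theta$.
5. With $L=\theta^{-\kappa}$, return $\hat\sigma=\operatorname{sign}\big(\frac\theta LW_L^{-1/2}\operatorname{clip}_Ly+\mathcal N(0,I)\big)$.

#### 1) Auxiliary Results for Noisy Inverse Iteration

**Lemma III.2 (Cost of One Step).** For every $y$ and $1\le L\le\ell$, $\operatorname{Step}(y,L)$ is $CL^{-2}$-node GDP.

*Proof.* Let $G\sim_vG'$. By (2) and (3), every $w$ in the box satisfies
$$2|F(w)-F'(w)|=|\langle(N_L-N'_L)w,(N_L+N'_L-2\chi I)w\rangle|\le CL^5 .$$
Let $w,w'$ be the two minimizers. Strong convexity gives
$$\mu\|w-w'\|^2\le[F(w')-F(w)]+[F'(w)-F'(w')]\le CL^5 .$$
So $2\mu w_L(y)$ has squared sensitivity at most $C\mu L^5=CL^{-4}$. The solver error is absorbed in $C$. ∎

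**Lemma III.3 (Spectral Structure).** There are constants $g,c_0>0$ and $c_1\in(0,1]$ such that the following hold whp.

- (a) The smallest eigenvalue $\chi_0$ of $N$ is at most $-4g$, and all others are at least $-g$. Its eigenvector $\varphi$, with $\|\varphi\|^2=n$ and a suitable sign, satisfies $\langle\varphi,\tilde\sigma\rangle\ge c_0n$.
- (b) $\operatorname{ex}_s(\varphi)\le Cs^{-c_1}\sqrt n$ for all $s>0$.
- (c) $A_\ell=A$. For $1\le L\le\ell$, the matrices $W_L$ and $W$ differ in at most $Ce^{-L/2}n$ entries, and $\|(N_L-N)z\|\le Ce^{-L/8}\sqrt n\,\|z\|_\infty$ for all $z$.
- (d) $|\chi-\chi_0|\le\ell^{-6}$.

*Proof.* Write $H=H(t)$. Whp the maximum degree is at most $\ell$, and $\sum_ue^{\deg u}\le Cn$ by Fact 3.

*Part (a).* By Fact 2, whp $\det H(s)$ has at most two zeros in $(0,t]$, counted with multiplicity. The order of each zero is at least the nullity of $H(s)$, and $H(0)=I$. So $H$ has at most two negative eigenvalues.

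We now identify the two negative directions. Let $A^{(i)}$ count non-backtracking walks of length $i$, and put $Q=D-I$. Then $A^{(2)}=A^2-D$, and $A^{(i+1)}=AA^{(i)}-QA^{(i-1)}$ for $i\ge2$. Let $(f_1,\lambda_1)=(\mathbf 1,d)$ and $(f_2,\lambda_2)=(\sigma,\lambda)$. For $a\in\{1,2\}$ and a fixed $r\ge3$, put
$$s_{a,0}=f_a,\qquad s_{a,i}=(A^{(i)}-\lambda_aA^{(i-1)})f_a,\qquad x_a=\sum_{i=0}^rt^is_{a,i}.$$
The recurrence gives
$$Hx_a=-b_af_a-t^{r+1}s_{a,r+1}+t^{r+2}Qs_{a,r}.$$

On the limiting tree, fix $i\ge1$ and condition on the generations before $i$. The root coordinate of $s_{a,i}$ then has mean zero, and its variance is $d$ times the size of generation $i-1$. Its second moment is therefore $d^i$. Likewise, the root coordinate of $Qs_{a,r}$ has second moment at most $Cd^r$.

Since $t^2d<1$, Fact 3 shows that for any fixed $\zeta>0$ we can choose $r$ so that whp
$$\|x_a\|\le C\sqrt n,\qquad\langle x_a,f_{a'}\rangle=(\delta_{aa'}+o(1))n,\qquad\|M_0x_a\|\le\zeta\sqrt n .$$
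Here $M_0=M+\frac{b_2}n\sigma\sigma^\top$, and $C$ does not depend on $r$.

We claim that $M_0\succeq-C\zeta I$ for small $\zeta$. Let $\psi$ be a unit eigenvector of $M_0$ with eigenvalue $-m<0$. Consider $z=\gamma_0\psi+(\gamma_1x_1+\gamma_2x_2)/\sqrt n$, and put $\gamma=(\gamma_1^2+\gamma_2^2)^{1/2}$. Then
$$z^\top Hz=z^\top M_0z-\sum_a\frac{b_a}n\langle z,f_a\rangle^2\le-m\gamma_0^2+C\zeta(|\gamma_0|\gamma+\gamma^2)-b_2\big(\tfrac\gamma2-2|\gamma_0|\big)_+^2 .$$
If $\gamma>8|\gamma_0|$, this is negative once $\zeta$ is small. Otherwise it is at most $(-m+72C\zeta)\gamma_0^2$. If $m>72C\zeta$, then $H$ would be negative definite on a three-dimensional space, which is impossible. This proves the claim.

Since $\zeta$ is arbitrary, whp
$$N\succeq-\tfrac{b_2}n\tilde\sigma\tilde\sigma^\top-o(1)I . \tag{4}$$
So all eigenvalues of $N$ but one are at least $-o(1)$. For one sufficiently large fixed $r$ we have $x_2^\top Mx_2\le-b_2n/2$, and $x_2^\top Wx_2\le Cn$ by Fact 3. Thus $\chi_0\le-4g$ for a constant $g>0$. Evaluating (4) at $\varphi$ gives $|\langle\varphi,\tilde\sigma\rangle|\ge c_0n$.

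*Part (b).* Let $P=(\Lambda I-N)/(\Lambda-\chi_0)$ and $\varrho=(\Lambda+g)/(\Lambda+3g)<1$. By (a),
$$\big\|P^r\tilde\sigma-\tfrac1n\langle\varphi,\tilde\sigma\rangle\varphi\big\|\le\varrho^r\sqrt n .$$
By (2), $\|P^r\tilde\sigma\|_4^4\le16^r\sum_uW_{uu}^2\le C16^rn$. Since $\operatorname{ex}_s(z)\le\|z\|_4^2/s$, we get
$$\operatorname{ex}_s(\varphi)\le C(\varrho^r+4^r/s)\sqrt n .$$
For $s\ge1$ take $r=\lfloor\log_{16}s\rfloor$. For $s<1$ the claim is trivial.

*Part (c).* The degree bound and Lemma III.1(a) give $A_\ell=A$. Let $U$ consist of the vertices of degree greater than $L$ and their neighbors. Then $|U|\le Ce^{-L/2}n$. Outside $U$, the rows of $A_L$ and $A$ agree. So $W_L=W$ there, and $N_L-N$ vanishes on $U^c\times U^c$.

Bound the rows in $U$ by the entrywise estimate in (2), and the columns in $U$ by the operator norm. This gives
$$\|(N_L-N)z\|\le C\Big(\sum_{u\in U}W_{uu}\Big)^{1/2}\|z\|_\infty\le C(|U|\,n)^{1/4}\|z\|_\infty .$$

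*Part (d).* By (a) and (c), $\tau_k(G,\sigma)\ge c_0^2$ and
$$\tau_{k+1}(G,\sigma)/\tau_k(G,\sigma)=\Lambda-\chi_0+O(\varrho^k).$$
For any matrices $X,X'$,
$$X^k-X'^k=\sum_{i<k}X^i(X-X')X'^{\,k-1-i}. \tag{5}$$
Use this with (2), (3) and $(2\Lambda)^k=\operatorname{polylog}n$. It shows that changing the label and edges of one vertex changes $\tau_k$ and $\tau_{k+1}$ by at most $\operatorname{polylog}(n)/n$. By McDiarmid's inequality under vertex exposure, both are whp within $n^{-1/3}$ of their means. The same is true for $(G^\circ,\sigma^\circ)$, with the same means. Hence $|\chi-\chi_0|=O(\varrho^k+n^{-1/3})$. We choose $C_*$ so that $\varrho^k\le\theta_0\ell^{-6}$. ∎

From now on, fix $(G,\sigma,\chi)$ satisfying Lemma III.3, and put $c_2=c_1/2=18\kappa$. We compare the algorithm with an *ideal iteration* that has no box and no truncation. It uses the same start, levels and noise:
$$\bar y\leftarrow2\mu R_L\bar y+\xi,\qquad R_L=\big((N-\chi I)^2+\mu I\big)^{-1}.$$
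Write $\bar y=a\varphi+\bar y^\perp$ with $\bar y^\perp\perp\varphi$.

**Lemma III.4 (One-Step Comparison).** Whp the following hold at every iteration, for every value of $j$.

- (a) The amplitude evolves as $a\leftarrow2(1-O(\ell^{-3}))a+\langle\xi,\varphi\rangle/n$, and $|\langle\xi,\varphi\rangle|\le\ell\sqrt n$.
- (b) $\|\bar y^\perp\|\le2\sqrt n$ and $|\langle\bar y^\perp,\tilde\sigma\rangle|\le\ell\sqrt n$.
- (c) Suppose $|a|\le3\theta$ with $n^{-1/2}\le\theta\le1$, and the current level is $L=\min(\ell,\theta^{-\kappa})$. Then
$$\operatorname{ex}_L(\bar y)+2\mu\|w_L(\bar y)-R_L\bar y\|\le C\theta^{1+c_2}\sqrt n .$$

*Proof.* For fixed $j$ the levels are deterministic and the ideal iteration is a centered Gaussian process. Each event below fails with probability $O(1/n)$, so we may take a union bound over $j$ and the $O(\ell)$ iterations.

On $\varphi$, the matrix $2\mu R_L$ acts as $2\mu/(\mu+(\chi_0-\chi)^2)$. Since $\mu\ge\ell^{-9}$, Lemma III.3(d) gives (a).

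On $\varphi^\perp$, the norm of $R_L$ is at most $g^{-2}$. All levels are large when $c_*$ is small, so $2\mu R_L$ has norm at most $\frac12$ there. Thus $\operatorname{Cov}(\bar y^\perp)\preceq2I$, which gives (b).

For (c), put $\bar w=R_L\bar y$ and $\bar r=(N-\chi I)\bar w$. Each $z\in\{\bar y,\bar w,\bar r\}$ has the form $a'\varphi+z^\perp$. Here $|a'|\le C\theta L^9\le C\theta^{1-9\kappa}$, and $z^\perp$ is centered Gaussian with covariance at most $CI$. By Lemma III.3(b),
$$\operatorname{ex}_{L/2}(a'\varphi)\le C|a'|^{1+c_1}\sqrt n\le C\theta^{1+c_2}\sqrt n ,$$
because $(1-c_1/4)(1+c_1)\ge1+c_1/2$.

If $L=\ell$, then $\operatorname{ex}_{L/2}(z^\perp)=0$ whp. If $L=\theta^{-\kappa}<\ell$, then $\theta>\theta_0$. Gaussian concentration for the $1$-Lipschitz function $\operatorname{ex}_{L/2}$ then gives
$$\operatorname{ex}_{L/2}(z^\perp)\le Ce^{-L}\sqrt n+\ell\le C\theta^2\sqrt n .$$
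In both cases
$$\operatorname{ex}_L(z)\le C\theta^{1+c_2}\sqrt n . \tag{6}$$

Let $\Delta=N_L-N$. It vanishes if $L=\ell$. Otherwise, by Lemma III.3(c) and (6),
$$\|\Delta z\|\le CLe^{-L/8}\sqrt n+2\Lambda\operatorname{ex}_L(z)\le C\theta^{1+c_2}\sqrt n . \tag{7}$$
For the objective $F$ with input $\bar y$, we have $\nabla F(\bar w)=(N_L-\chi I)\Delta\bar w+\Delta\bar r$. The point $\operatorname{clip}_L\bar w$ is feasible, so strong convexity and smoothness give
$$\mu\|w_L(\bar y)-\operatorname{clip}_L\bar w\|\le\|\nabla F(\operatorname{clip}_L\bar w)\|\le\|\nabla F(\bar w)\|+C\operatorname{ex}_L(\bar w).$$
Now (c) follows from (6) and (7). ∎

#### 2) Main Result for Noisy Inverse Iteration

**Theorem III.2 (Weak Recovery).** Fix $d,\lambda$ with $\lambda^2>d$. There are constants $c,C>0$ such that, for all large $n$ and all $\nu\in[1/\log n,1]$:

1. Algorithm 1 is $\nu$-node GDP.
2. It takes $(n+|E|)\operatorname{polylog}n$ operations on every graph.
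3. On the SBM, whp $|\langle\hat\sigma,\sigma\rangle|\ge c\,\nu^C n$.

*Proof.* *Privacy.* Line 1 does not use the input. Lines 2 and 3 make at most $2\ell$ steps at level $\ell$, and we pad them with data-independent steps to a fixed number. By (2), (3) and (5), the statistic in line 3 has sensitivity $\operatorname{polylog}(n)/\sqrt n$. A step in line 4 has squared cost at most $C\theta^{4\kappa}$, and these costs form a geometric series. By (3), line 5 has squared cost at most $C\theta^2L^2\le C\theta^{4\kappa}$. By Fact 1 and Lemma III.2, the squared total is at most
$$C\ell^{-3}+n^{-1/3}\operatorname{polylog}n+C\theta_*^{4\kappa}\ \le\ (o(1)+Cc_*^2)\,\nu^2\ \le\ \nu^2 .$$

*Running time.* There are $O(\ell)$ steps, and each uses $O(\ell^{10})$ multiplications by $N_L$. This matrix has $O(n\ell)$ nonzero entries apart from a rank-one term. The truncations are computed by Lemma III.1.

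*Accuracy.* Let $e=\|y-\bar y\|/\sqrt n$. The map $y\mapsto2\mu w_L(y)$ is $2$-Lipschitz. So whenever Lemma III.4(c) applies,
$$e_{\rm new}\le2e+C\theta^{1+c_2}, \tag{8}$$
including the solver error. Errors thus grow at the same rate as the signal.

In line 2, Lemma III.4(a) gives $|a_i|\le2\cdot2^i\ell/\sqrt n$ after $i$ steps. Applying (8) with $\theta=2^i\ell/\sqrt n\le\theta_0$ yields
$$e_T\le C\theta_0^{1+c_2}=C\theta_0\ell^{-18}.$$
The amplitude $a_T$ is centered Gaussian with standard deviation of order $2^T/\sqrt n\asymp\theta_0/\ell$. So whp $\theta_0\ell^{-2}\le|a_T|\le\theta_0/2$.

In line 3, the matrix $(\Lambda I-N)^k/(\Lambda-\chi)^k$ multiplies $\varphi$ by $1+o(1)$. On $\varphi^\perp$ its norm is at most $\varrho^k\le\theta_0\ell^{-6}$. Also $\|\operatorname{clip}_\ell y-\bar y\|\le C\theta_0\ell^{-18}\sqrt n$. Hence $h=(1+o(1))|a_T|$ and $2^j\le2\ell^2$.

By Lemma III.4(a), every later amplitude satisfies $a_{T+i}=(1+o(1))2^ia_T$. Apply (8) with $\theta=\theta_0$ during the $j$ extra steps. At the start of line 4 we then have $\theta_0/3\le|a|\le2\theta_0$ and $e=o(\theta_0)$.

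Throughout line 4, therefore, $\theta/4\le|a|\le3\theta$. By (8), each step increases $e/\theta$ by at most $C\theta^{c_2}$. At the end,
$$\theta_*\le\theta<2\theta_*,\qquad e/\theta\le C\theta^{c_2}+o(1).$$

Let $m=\frac\theta LW_L^{-1/2}\operatorname{clip}_Ly$. Lemmas III.3(a),(c) and III.4(b),(c) give
$$\frac L{\theta n}|\langle m,\sigma\rangle|\ \ge\ c_0|a|-\frac\ell{\sqrt n}-e-C\theta^{1+c_2}-CLe^{-L/2}\ \ge\ \frac{c_0\theta}8 ,$$
provided $c_*$ is small. Given $m$, the outputs are independent. Since $|m_u|\le\theta$, their means are $\sqrt{2/\pi}\,m_u+O(\theta^3)$. By Hoeffding's inequality, whp
$$|\langle\hat\sigma,\sigma\rangle|/n\ \ge\ c\theta^{2+\kappa}-C\theta^3-n^{-1/3}\ \ge\ \theta_*^3=(c_*\nu)^{3/(2\kappa)} .\qquad∎$$

### D. Refinement to Partial and Exact Recovery

Now let $q/p\in(0,1)$ be fixed, and let $d\to\infty$ with $d=O(\log n)$. Denser graphs can first be thinned at random, which preserves privacy. Put
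$$\gamma=\lambda/d,\qquad J=n(\sqrt p-\sqrt q)^2/2\asymp d ,$$
and fix a constant $d_1>\gamma^{-2}$.

**Algorithm 2: Refinement with Scale $\tau$**

1. Color each edge independently: color 1 with probability $d_1/d$, color 2 with probability $d^{-1/2}$, and color 3 otherwise. Call the resulting graphs $G_1,G_2,G_3$.
2. Run Algorithm 1 on $G_1$ with budget $1/\log d$. Subtract the mean from its output and halve the result, obtaining $x\in[-1,1]^n$.
3. Let $X_2$ and $X_3$ be the matrices $A_L$ of $G_2$ and $G_3$, at levels $20\sqrt d$ and $20d$ respectively. Compute
$$z=\operatorname{clip}_1(X_2x/d^{0.45}),\qquad f=\operatorname{clip}_1(X_3z/d^{0.9}).$$
4. Let $\hat\sigma=\operatorname{sign}(\tau f+\mathcal N(0,I))$.
5. With probability $1/\ell$, replace $\hat\sigma$ by a uniformly random labeling. Return $\hat\sigma$.

Line 5 is needed only for the sharp constant in exact recovery.

#### 1) Auxiliary Results for the Refinement

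**Lemma III.5.**

- (a) Fix $x$ and a coloring of all pairs. If $G\sim_vG'$, then $\|(f-f')_{-v}\|\le Cd^{-0.1}$.
- (b) There are an event of probability $1-o(1)$ and a sign $s$, both determined by $\mathcal F=(\sigma,G_1,G_2,x)$, such that on this event
$$\Pr(f_u\ne s\sigma_u\mid\mathcal F)\le e^{-(1-o(1))J}\quad\text{for all }u .$$

*Proof.* By (1), $\|(z-z')_{-v}\|\le Cd^{0.25-0.45}=Cd^{-0.2}$. Using (1) again,
$$\|(f-f')_{-v}\|\le C(d^{0.5}+d^{0.8})/d^{0.9}.$$
This proves (a).

For (b), whp all degrees are $O(\ell)$ and $|\langle\mathbf 1,\sigma\rangle|\le n^{2/3}$. The graph $G_1$ is an SBM with the fixed parameters $(d_1,\gamma d_1)$, which lie above the Kesten–Stigum threshold. By Theorem III.2, whp $s\langle x,\sigma\rangle\ge n/\operatorname{polylog}d$ for some sign $s$.

Condition on the earlier colors. The remaining pairs are then independent, and their edge probabilities change by a factor $1+O(d/n)$. Only $O(\ell)$ pairs at each vertex have been used.

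Since $\langle x,\mathbf 1\rangle=0$, the sum of $s\sigma_ux_w$ over the $G_2$-neighbors $w$ of $u$ has mean at least $\sqrt d/\operatorname{polylog}d$ and variance $O(\sqrt d)$. Truncation affects this sum with probability $o(1)$. By Chebyshev's and Markov's inequalities, whp $z_u=s\sigma_u$ for all but $o(n)$ vertices.

Now condition on $\mathcal F$. Let $Y_u$ be the sum of $s\sigma_uz_w$ over the $G_3$-neighbors $w$ of $u$. With $e^\vartheta=\sqrt{p/q}$,
$$\log\mathbb Ee^{-\vartheta Y_u}\le\tfrac n2\big[p(e^{-\vartheta}-1)+q(e^{\vartheta}-1)\big]+o(d)=-J+o(d).$$
So $\Pr(Y_u<d^{0.9})\le e^{-J+o(d)}$. Truncation affects $Y_u$ only if $u$ or one of its neighbors has degree above $20d$. This has probability $O(d\,2^{-20d})$, which is negligible because $J\le d$. ∎

The next lemma accounts for the label of the rewired vertex more tightly than the Gaussian mechanism does.

**Lemma III.6.** Let $P,Q$ be laws on $\{\pm1\}^n$, each at least $\eta$ times the uniform law. Suppose their marginals off coordinate $v$ satisfy the $\nu'$-GDP inequality in both directions. Suppose also that, under each law, both values of coordinate $v$ have probability at least $e^{-\epsilon}$ given the other coordinates. Then $P,Q$ satisfy the GDP inequality in both directions with
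$$\nu=\nu'+\sqrt{2\epsilon}+\sqrt{2\log(1/\eta)} .$$

*Proof.* We must show $\Phi^{-1}(Q(S))-\Phi^{-1}(P(S))\le\nu$. The left side is unchanged if we complement $S$ and exchange $P$ with $Q$. So assume $|S|\le2^{n-1}$. Then $Q(S)\le1-\eta/2$, and
$$b:=\Phi^{-1}(Q(S))\le b_0:=\sqrt{2\log(1/\eta)}.$$
Let $\bar S$ be the closure of $S$ under flipping coordinate $v$. Then
$$P(S)\ge e^{-\epsilon}P(\bar S)\ge e^{-\epsilon}\Phi(b-\nu')\ge e^{-\epsilon}\Phi(b-b_0-\nu').$$
The last argument is nonpositive. For $x,r\ge0$ we have $\Phi(-x-r)\le e^{-r^2/2}\Phi(-x)$. Taking $r=\sqrt{2\epsilon}$ gives $P(S)\ge\Phi(b-\nu)$. ∎

#### 2) Main Result for the Refinement

**Theorem III.3 (Partial and Exact Recovery).** Algorithm 2 takes $(n+|E|)\operatorname{polylog}n$ operations on every graph.

1. Fix $\nu>0$, and let $d\to\infty$ arbitrarily slowly. For a suitable $\tau$, the algorithm is $\nu$-node GDP and whp
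$$\operatorname{err}(\hat\sigma,\sigma)\le\Phi(-\nu/2)+o(1).$$
2. Let $p=\alpha\ell/n$ and $q=\beta\ell/n$ with $\sqrt\alpha-\sqrt\beta>\sqrt2$. For $\tau=\sqrt{2\ell}$, the algorithm achieves exact recovery and is $\nu$-node GDP with
$$\nu^2=(2+o(1))\log n .$$

*Proof.* The running time follows from Theorem III.2 and Lemma III.1.

For part 1, rewiring $v$ changes $f_v$ by at most $2$. By Fact 1 and Lemma III.5(a), the squared privacy parameter is at most
$$(\log d)^{-2}+\tau^2(4+Cd^{-0.2}).$$
We may therefore take $\tau=\nu/2-o(1)$. By Lemma III.5(b), whp $f_u=s\sigma_u$ for all but $o(n)$ vertices. Line 4 flips each such coordinate independently with probability $\Phi(-\tau)$. Line 5 acts with probability $o(1)$.

For part 2, $J/\ell$ is a constant greater than $1$, so $f=s\sigma$ whp. Since $n\Phi(-\tau)\to0$, recovery is exact whp.

For privacy, the outputs off $v$ are $\nu'$-GDP with
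$$\nu'^2=(\log d)^{-2}+C\tau^2d^{-0.2}=o(\ell).$$
Given those outputs, each value of $\hat\sigma_v$ has probability at least $\Phi(-\tau)=e^{-(1+o(1))\ell}$. Lemma III.6 with $\eta=1/\ell$ gives $\nu=(1+o(1))\sqrt{2\ell}$. ∎

By Theorem III.1, the error rate in part 1 and the budget in part 2 are asymptotically optimal.

## IV. Comparisons

| Work | Protected unit | Guarantee | Time | Recovery |
|---|---|---|---|---|
| [1], power method | edge | Gaussian mechanism | nearly linear | eigenvector error bound |
| [4] | edge | $(\epsilon,\delta)$-DP | nearly linear | exact, degree $\Omega(\log^{3/2}n)$ at $\delta=n^{-\Theta(1)}$ |
| [5] | edge | pure, any $\epsilon$ | polynomial | weak, above Kesten–Stigum |
| [8] | node | pure, $\epsilon=\Theta(\log n)$ | polynomial whp | exact, degree $\ge C\log n$ |
| Thm. III.2 | node | GDP, any $\nu$ | nearly linear | weak, above Kesten–Stigum |
| Thm. III.3(1) | node | GDP, any $\nu$ | nearly linear | optimal error rate |
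| Thm. III.3(2) | node | GDP, optimal $\nu$ | nearly linear | exact, sharp threshold |

GDP is a weaker notion than pure privacy, so our results do not subsume the pure guarantees of [5] and [8]. For $\delta=n^{-O(1)}$, Theorem III.3(2) gives $(O(\log n),\delta)$-node DP. For such $\delta$ and a fixed $\epsilon$, Theorem III.2 applies with $\nu\asymp\epsilon/\sqrt{\log n}$. It then gives correlation $1/\operatorname{polylog}n$ rather than a constant.

Our results are asymptotic and assume that $p$ and $q$ are public. We have not optimized the logarithmic factors, and we report no experiments.

## V. Conclusion

Under Gaussian differential privacy, user-level protection, nearly linear running time and optimal recovery are simultaneously achievable in the binary SBM. The key step is a box-constrained inverse iteration, whose gain grows quadratically in its worst-case sensitivity. It remains open whether the same running time is possible under pure privacy at the Kesten–Stigum threshold. Extensions to more communities and to heterogeneous degrees are also open.
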